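# Dendrograms, Linear Objectives and Feature Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

When two groups of features lead to the same dendrogram, one expects their union to lead to it too. Single, complete and average linkage all fail this test. In this work, we determine which methods pass it in the exact form used in social choice: whenever two groups have an output in common, their union must return precisely the common outputs. We consider methods that are defined for every sample size and return a set of tied binary dendrograms, without heights. We assume four conditions that the three linkages satisfy: symmetry, locality, faithfulness and continuity. We prove that such a method is feature consistent if and only if it optimizes one of the admissible objective functions of Cohen-Addad, Kanade, Mallmann-Trenn and Mathieu. No objective function is assumed, and its existence is the main step of the proof. One further condition singles out Dasgupta's objective. We also prove that each of these methods is NP-hard on 0/1 data and that its polytope has exponential extension complexity. Hence, unless P = NP, no method that satisfies the four conditions is both feature consistent and computable in polynomial time.

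**Keywords:** Hierarchical clustering, Feature selection, Axiomatic characterization, Computational complexity, Extended formulations.

## 1 Introduction

The dissimilarities given to a hierarchical clustering method are usually sums of contributions, one for each feature of a database. Analysts add features, discard them and pool groups that come from different sources. In doing so they rely on a simple principle: groups of features that agree on a dendrogram should still support it when they are used together. Otherwise, the pooled data can display a cluster that every group rejects, in the manner of Simpson's paradox.

This principle also decides whether feature selection can be written as a bilinear optimization model. Labbé et al. [2023] select $p$ features together with a spanning tree of minimum length, using the link between single linkage and minimum spanning trees (Gower and Ross [1969]). Their formulations rest on the fact that the length of a fixed tree is additive over the features. They close by proposing the study of other objective functions and other hierarchical methods. Now, any method whose dendrograms minimize an additive length obeys the principle above. Single linkage itself does not, since a spanning tree determines a dendrogram only after its edges are sorted. We are thus led to ask which methods obey the principle, whether all of them come from an additive length, and whether any of them is as tractable as the minimum spanning tree.

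Additive objectives for dendrograms have received much attention. Dasgupta [2016] proposed one and proved it NP-hard. Cohen-Addad et al. [2019] consider objectives in which each merge contributes the total dissimilarity between its two sides, multiplied by a function of their sizes. Within this family they characterize the *admissible* objectives, namely those that recover ultrametrics. The form of the objective is postulated, and their Remark 3.3 asks about other forms. Further families are studied by Roch [2022] and by Tsukuba and Ando [2026].

A separate line of research, which includes Kleinberg [2002], imposes axioms on the method itself. Carlsson and Mémoli [2010] characterize single linkage, and Ackerman and Ben-David [2016] characterize the linkage-based methods. Kuroda et al. [2026] show that the hierarchical versions of Kleinberg's axioms leave uncountably many methods. The word *consistency* in that literature refers to making clusters tighter and better separated, which is a different requirement from ours.

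Our axiom is the one with which Smith [1973] and Young [1975] characterized scoring rules, and Young and Levenglick [1978] characterized Kemeny's rule. Barthélemy and McMorris [1986] applied it to the consensus of trees. It makes the region of each output convex, a property that Eickmeyer et al. [2008] show to fail for neighbor-joining. Convex regions can be separated two at a time by hyperplanes, but these hyperplanes need not come from a single objective. For rules that output rankings, the corresponding step was posed as a conjecture by Conitzer et al. [2009].

To our knowledge, the admissible objectives have not previously been derived from properties of the output alone. We do so for methods that are defined for all sample sizes, return binary dendrograms without heights, report their ties, and satisfy conditions (A1)–(A4) of Section 2. Our contributions are the following.

i. Such a method is feature consistent if and only if it optimizes an admissible objective. The weights of the objective are unique up to a positive affine transformation (Theorem 2).

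ii. Dasgupta's objective gives the only one of these methods that resolves three neighboring clusters as average linkage would (Theorem 3).

iii. Every admissible objective is NP-hard to optimize, even on 0/1 data (Theorem 4). Dasgupta's reduction uses his particular weights, and Cohen-Addad et al. [2019] remark that it carries over to dissimilarities. Our reduction is the same for all admissible weights.

iv. For every admissible objective, any linear extended formulation of its polytope on $n$ individuals has at least $1.5^{\lfloor (n-1)/2\rfloor}$ inequalities (Theorem 5). For Dasgupta's objective, size lower bounds for relaxations were obtained by Roy and Pokutta [2016].

The main idea is to let the method evaluate its own output. We place a sample inside a larger one, built so that the method must either keep the sample as a cluster or break it up in one fixed way. The point at which it switches measures the quality of the best dendrogram, and this measure turns out to be the objective function.

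Section 2 presents the axioms and their first consequences. Section 3 constructs the linear objective, and Section 4 identifies it. Section 5 deals with complexity and formulations, and Section 6 concludes.

## 2 Notation, axioms, admissible lengths and general results

Let $V$ be a finite set of individuals and $E(V)$ the set of its pairs. A feature $k$ with values $\xi^k_i\in\mathbb R$ defines the distances $c^k_{ij}=|\xi^k_i-\xi^k_j|$, and a group $S$ of features defines the dissimilarity $d=\sum_{k\in S}c^k$. These Manhattan dissimilarities form a convex cone $\mathcal D(V)\subseteq\mathbb R^{E(V)}$. Pooling two groups adds their dissimilarities.

We write $\chi_{ij}$ for the unit vector of a pair, $\chi_C$ for the indicator of $E(C)$, and $\chi_{A,B}$ for the indicator of the pairs joining two disjoint sets $A$ and $B$. We set $\mathbf 1=\chi_V$ and abbreviate $A\cup\{x\}$ to $A+x$. Vectors on a subset are extended by zero when needed. Further,
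$$d(A,B)=\sum_{i\in A,\,j\in B}d_{ij},\qquad \rho(A,B)=\frac{d(A,B)}{|A||B|}.$$
The 0/1 features that indicate a set $C$ and each single individual outside $C$ have total dissimilarity
$$2(\mathbf 1-\chi_C). \tag{1}$$

A *dendrogram* is a rooted binary tree with leaf set $V$. We identify it with its family of clusters, which includes $V$ and the singletons, and denote the set of dendrograms by $\mathcal T(V)$. The two children $(A,B)$ of a cluster form a *merge*, and those of $V$ form the *root split*. For $C\in T$, let $T|_C$ be the subtree on $C$. For $\tau\in\mathcal T(C)$, let $T[\tau]$ be the result of replacing that subtree by $\tau$.

A *method* $F$ assigns a nonempty set $F(d)\subseteq\mathcal T(V)$ to every finite nonempty $V$ and every $d\in\mathcal D(V)$. Several outputs represent a tie. We consider five axioms.

- **(A1) Symmetry.** $F(\sigma d)=\sigma F(d)$ for every relabeling $\sigma:V\to V'$.
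- **(A2) Locality.** If $T\in F(d)$ and $C\in T$, then $T|_C\in F(d|_C)$.
- **(A3) Faithfulness.** $F(\mathbf 1-\chi_C)=\{T: C\in T\}$ for every nonempty $C\subseteq V$.
- **(A4) Continuity.** For all $d,d'$, we have $F(d+\varepsilon d')\subseteq F(d)$ for all sufficiently small $\varepsilon>0$.
- **(A5) Feature consistency.** If $F(d)\cap F(d')\ne\emptyset$, then $F(d+d')=F(d)\cap F(d')$.

Axiom (A2) is a form of the locality of Ackerman and Ben-David [2016]. Axiom (A3) concerns data in which the members of $C$ coincide and all other pairs are equally distant. Axiom (A4) says that features of very small weight can only break ties.

Single, complete and average linkage, with all ways of breaking ties, satisfy (A1)–(A4). For (A4), note that there are finitely many sequences of merges and that each is valid on a closed set of inputs. The next example shows that none of them satisfies (A5).

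**Example 1.** *On four individuals, the features $(0,3,-4,0)$ and $(0,0,0,5)$ give the single linkage dendrogram $((12)3)4$. So do the features $(0,3,7,0)$ and $(0,0,0,5)$. All four together give $d_{12}=6$, $d_{14}=10$ and $d_{13}=d_{23}=11$, the other values being larger. The dendrogram is then $((12)4)3$.*

*For complete and average linkage, take $(d_{12},d_{23},d_{34})$ equal to $(1,2,4)$ and to $(4,2,1)$, with all other values equal to 9. Both inputs give $(12)(34)$, whereas their sum merges 2 with 3. Adding a large constant makes both inputs Manhattan.*

*Agreement on a single edge is not inherited either. The pair $\{1,2\}$ lies in the minimum spanning trees of the features $(0,3,-1)$ and $(0,3,4)$, but not in that of their sum. Thus Proposition 10 in the July 2022 version of Labbé et al. [2023] does not hold as stated.*

We now define the methods that do satisfy (A5). A function $w$ of two positive integers is an *admissible weight* if there is a function $\varphi$ with $\varphi(1)=0$ such that
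$$ab\,w(a,b)=\varphi(a+b)-\varphi(a)-\varphi(b),\qquad w(a,b+1)<w(a,b). \tag{2}$$
The *length* of a dendrogram is
$$L_w(T,d)=\sum_{\text{merges }(A,B)\text{ of }T}w(|A|,|B|)\,d(A,B),$$
and $F_w(d)$ is the set of dendrograms of minimum length.

The first condition in (2) says that $w$ is symmetric and that all dendrograms have the same length when $d$ is constant. Hence (2) restates the conditions of Theorem 3.4 of Cohen-Addad et al. [2019] for their function $g=\text{constant}-w$. The weight $-(a+b)$ gives Dasgupta's objective. The weight $1/(ab)$ gives the sum of the average distances at the merges.

**Proposition 1.** *For every admissible weight $w$, the method $F_w$ satisfies (A1)–(A5).*

*Proof.* Axiom (A1) is clear. Axioms (A4) and (A5) hold for the minimizers of any finite family of linear functions. Axiom (A2) holds because replacing $T|_C$ changes only the terms of the merges inside $C$.

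For (A3), consider the merges $(A,B)$ of $T$ in which both sides meet $C$. Their traces are the merges of a dendrogram on $C$. Summing over them and using (2),
$$L_w(T,\chi_C)\le\sum w(|A\cap C|,|B\cap C|)\,|A\cap C|\,|B\cap C|=\varphi(|C|).$$
Equality holds exactly when all these merges lie inside $C$, that is, when $C\in T$. In particular, $L_w(T,\mathbf 1)$ does not depend on $T$, and (A3) follows. □

From here to the end of Section 3, $F$ is an arbitrary method satisfying (A1)–(A5). We first remove the restriction to $\mathcal D(V)$.

**Lemma 1.** *The method $F$ extends to all real vectors so that (A1), (A2), (A4) and (A5) still hold and $F(\lambda d+t\mathbf 1)=F(d)$ for all $\lambda>0$ and $t\in\mathbb R$.*

*Proof.* By (A5), $F(\lambda d)=F(d)$ for positive integers $\lambda$, hence for positive rationals. For real $\lambda>0$, choose a rational $q$ with $q\lambda$ slightly larger than 1. Then (A4) gives $F(\lambda d)=F(q\lambda d)\subseteq F(d)$, and the same argument with $1/\lambda$ gives equality.

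By (A3), $F(\mathbf 1)=\mathcal T(V)$, so $F(d+t\mathbf 1)=F(d)$ for $t\ge0$. Any real vector can be written as $d=c\mathbf 1-\sum s_{ij}\chi_{ij}$ with $s\ge0$. By (1), $d+t\mathbf 1\in\mathcal D(V)$ for large $t$, and we define $F(d)=F(d+t\mathbf 1)$. Each axiom carries over by adding a large constant to the vectors involved. □

For a family $\mathcal L$ of clusters of some dendrogram, put $u_{\mathcal L}=-\sum_{C\in\mathcal L}\chi_C$. Axioms (A3) and (A5) give $F(u_{\mathcal L})=\{T:\mathcal L\subseteq T\}$. In particular, $F(u_T)=\{T\}$.

Next we describe how ties are broken. If $F(D+\varepsilon d)\subseteq F(D)$, then (A5) gives $F(D+\varepsilon' d)=F(D+\varepsilon d)$ for $0<\varepsilon'<\varepsilon$. We may therefore define
$$F_D(d)=F(D+\varepsilon d)\subseteq F(D)\qquad\text{for all small }\varepsilon>0 .$$
The map $F_D$ is invariant under positive scaling and satisfies (A5). It also satisfies (A4). Indeed, for a fixed small $\varepsilon$ and small $\eta$, the set $F(D+\varepsilon d+\varepsilon\eta d')$ lies in $F_D(d)\subseteq F(D)$, and so it equals $F_D(d+\eta d')$. Moreover,
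$$F_D(d)=F(D)\cap F(d)\quad\text{whenever this intersection is nonempty.} \tag{3}$$

Call a vector $h$ *inert at* $D$ if $F_D(h)=F(D)$. By (A5), we then have $F_D(d+h)=F_D(d)$ for all $d$. Taking $d=-h$ shows that $-h$ is inert too. Thus the inert vectors form a linear subspace.

The following lemma is a converse to locality.

**Lemma 2.** *Let $T\in F(d)$ and $C\in T$.*

*i. If $\tau\in F(d|_C)$, then $T[\tau]\in F(d)$.*

*ii. If $d$ is constant on $E(C)$ and $\sigma$ permutes $C$ and fixes the other individuals, then $T\in F(\sigma d)$.*

*Proof.* Let $\mathcal L$ consist of the clusters of $T$ that are not proper subsets of $C$, and let $D=u_{\mathcal L}$. Then $D$ is constant on $E(C)$ and $F(D)=\{T[\tau']:\tau'\in\mathcal T(C)\}$. For $\eta>0$, (A5) gives $F(d|_C+\eta u_\tau)=\{\tau\}$, so locality forces $F_D(d+\eta u_\tau)=\{T[\tau]\}$. By (A4), $T[\tau]\in F_D(d)$. Since $T\in F(D)\cap F(d)$, equation (3) gives $T[\tau]\in F(d)$.

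Under the assumptions of (ii), part (i) gives $\sigma^{-1}T\in F(d)$, and we apply (A1). □

The last result of this section says that, once a cluster is fixed, only its total distance to each outside individual matters.

**Lemma 3.** *Suppose that $C$ belongs to every dendrogram in $F(D)$. Then $\chi_C$ is inert at $D$, and so is $\chi_{ik}-\chi_{jk}$ for all $i,j\in C$ and $k\notin C$.*

*Proof.* The vector $-\chi_C$ is inert by (3). Let $h=\chi_{ik}-\chi_{jk}$, and take $T\in F(-\chi_C+\varepsilon h)$ with $\varepsilon$ small, so that $C\in T$. Lemma 2(ii), applied to the transposition of $i$ and $j$, gives $T\in F(-\chi_C-\varepsilon h)$. By (A5),
$$F(-\chi_C)=F(-\chi_C+\varepsilon h)\cap F(-\chi_C-\varepsilon h).$$
Hence $F(-\chi_C+\varepsilon h)\supseteq F(D)$, and $-\chi_C+\varepsilon h$ is inert by (3). It follows that $h$ is inert. □

## 3 Existence of a linear objective

In this section we construct an objective function for $F$. We first find inputs on which the axioms determine the output, and then combine them.

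### 3.1 Inputs with prescribed dendrograms

The first lemma shows that one individual can absorb any others in a prescribed order. When it does, the distances among them have no influence.

**Lemma 4.** *Let $x,b_1,\dots,b_n$ be distinct individuals of a set $U$, and let $C_j=\{x,b_1,\dots,b_j\}$ for $0\le j\le n$.*

*i. There is a vector $z$, supported on the pairs $\{x,b_j\}$, with $F(z)=\{T\in\mathcal T(U): C_1,\dots,C_n\in T\}$.*

*ii. If every dendrogram in $F(D)$ contains $C_1,\dots,C_n$, then every vector supported on $E(C_n)$ is inert at $D$.*

*Proof.* We have $\chi_{C_j}=\chi_{C_{j-1}}+\sum_{i\in C_{j-1}}\chi_{ib_j}$. So, if every dendrogram in $F(D)$ contains $C_{j-1}$, Lemma 3 shows that
$$\chi_{C_j}-j\,\chi_{ib_j}\ \text{ is inert at }D\text{ for each }i\in C_{j-1}. \tag{4}$$
In the situation of (ii), each $\chi_{C_j}$ is inert as well. Hence so is each $\chi_{ib_j}$, which proves (ii).

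For (i), start with $z_0=0$. Suppose that $F(z_{j-1})$ consists of the dendrograms containing $C_1,\dots,C_{j-1}$. By (4) and (3),
$$F_{z_{j-1}}(-\chi_{xb_j})=F_{z_{j-1}}(-\chi_{C_j})=F(z_{j-1})\cap F(-\chi_{C_j}).$$
We set $z_j=z_{j-1}-\varepsilon\chi_{xb_j}$ with $\varepsilon$ small, and finally $z=z_n$. □

The second lemma produces a tie between exactly two root splits.

**Lemma 5.** *For every $k\ge1$ there is a disjoint union $U=B\cup P\cup\{x,y\}$, with $|B|\ge k$ and $P$ possibly empty, such that $F(\chi_{xy}+\chi_{B,P})$ is the set of all dendrograms with root split $(B+x,\,P+y)$ or $(B+y,\,P+x)$.*

*Proof.* Let $|U|=2k+2$. We first describe $F(\chi_{ij})$.

Take $T\in F(\chi_{ij})$. Let $(A,A')$ be the merge with $i\in A$ and $j\in A'$, and put $C=A\cup A'$. By Lemma 2(ii), $T\in F(\chi_{i'j'})$ for all $i'\in A$ and $j'\in A'$. Hence $T\in F(\chi_{A,A'})$. Since $\chi_{A,A'}-\chi_C=-\chi_A-\chi_{A'}$, axiom (A5) gives
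$$F(-\chi_A-\chi_{A'})=F(\chi_{A,A'})\cap F(-\chi_C).$$
Thus every dendrogram that contains $A$ and $A'$ also contains $C$. This is possible only if $C=U$.

By Lemma 2(i) and (A1), there is consequently a nonempty set $Z\subseteq\{1,\dots,k+1\}$, independent of the pair, with the following property. A dendrogram belongs to $F(\chi_{ij})$ if and only if its root split separates $i$ from $j$ and the size of its smaller side is in $Z$.

Let $a=\max Z$, and choose $|P|=a-1$, so that $|B|=2k+1-a\ge k$. The dendrograms in the statement belong to $F(\chi_{xy})$ and to $F(\chi_{ij})$ for all $i\in B$ and $j\in P$. So $F(\chi_{xy}+\chi_{B,P})$ is the intersection of these sets. If $a\ge2$, only the two stated splits separate all these pairs. If $a=1$, then $Z=\{1\}$, and the root must split off $x$ or $y$. These are again the two stated splits. □

### 3.2 The reject option

We now show that $F$ can be given an extra output $*$, which means that the sample is rejected as a cluster, without losing consistency.

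**Proposition 2.** *Let $|V|=n\ge2$. There is a map $H$ from $\mathbb R^{E(V)}$ to the nonempty subsets of $\mathcal T(V)\cup\{*\}$ such that:*

*i. $H$ is invariant under positive scaling and satisfies (A4) and (A5);*

*ii. for every $d$, the set $H(d)\setminus\{*\}$ is either empty or equal to $F(d)$;*

*iii. $H(0)=\mathcal T(V)\cup\{*\}$, $H(-\mathbf 1)=\mathcal T(V)$ and $H(\mathbf 1)=\{*\}$.*

*Proof.* Apply Lemma 5 with $k=2n$ and put $D_0=\chi_{xy}+\chi_{B,P}$. By (A1) we may assume that
$$B=V\cup V'\cup\{r_1,\dots,r_s\},$$
where $V'$ is a disjoint copy of $V$ and $s\ge 0$. Let $\pi$ be the involution of $U$ that exchanges $V$ with $V'$ and $x$ with $y$, and fixes the rest.

Write $V=\{b_1,\dots,b_n\}$, and let $z$ be given by Lemma 4(i) on the set $B+x$. With $R_j=V\cup V'\cup\{x,y,r_1,\dots,r_j\}$, define
$$Y=(z-\chi_{V+x})+\pi(z-\chi_{V+x})-\sum_{j=0}^s\chi_{R_j}.$$
This vector is fixed by $\pi$, is constant on $E(V)$, and vanishes on $E(P+x)$ and $E(P+y)$. Its restriction to $B+x$ is
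$$z-\chi_{V+x}-\chi_{V'}-\sum_j\chi_{R_j\setminus\{y\}}.$$
By (A5), $F(Y|_{B+x})$ consists of the dendrograms that contain $C_1,\dots,C_n$, the set $V'$, and all the sets $R_j\setminus\{y\}$. These dendrograms differ only inside $V'$. By symmetry, the members of $F(Y|_{B+y})$ contain $V$ and differ only inside $V$.

Let $D=D_0+\delta Y$, with $\delta>0$ so small that $F(D)\subseteq F(D_0)$. Say that a member of $F(D)$ has *type $x$* if it contains $B+x$, and *type $y$* if it contains $B+y$. Both types occur, because $\pi$ fixes $D$ and exchanges them.

The vector $D_0$ vanishes inside each side of both root splits. So, by locality, every dendrogram of type $y$ contains $V$. Every dendrogram of type $x$ contains $\{x,b_1\}$ and therefore does not contain $V$.

Fix $T^*\in F(D)$ of type $x$ and $T^\circ\in F(D)$ of type $y$. For $d\in\mathbb R^{E(V)}$, define $H(d)$ by
$$\tau\in H(d)\iff T^\circ[\tau]\in F_D(d),\qquad *\in H(d)\iff T^*\in F_D(d).$$
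Property (i) is inherited from $F_D$.

Now take any $T\in F_D(d)=F(D+\varepsilon d)$, with $\varepsilon$ small.

- Suppose that $T$ has type $x$. By Lemma 4(ii), $d$ is inert at $Y|_{B+x}$. Hence $F((D+\varepsilon d)|_{B+x})=F(Y|_{B+x})$, and this set contains $T^*|_{B+x}$. The input vanishes on $E(P+y)$. Applying Lemma 2(i) to both sides of the root gives $T^*\in F_D(d)$.
- Suppose that $T$ has type $y$. By (A2) and (A4), $T|_{B+y}\in F(Y|_{B+y})$, so it agrees with $T^\circ|_{B+y}$ outside $V$. On $E(V)$ the input is a constant plus $\varepsilon d$. Applying Lemma 2(i) to $P+x$ and to $V$ gives $T^\circ[\tau]\in F_D(d)$ for every $\tau\in F(d)$.

Conversely, $T^\circ[\tau]\in F_D(d)$ implies $\tau\in F(d)$ by locality. This proves that $H(d)$ is nonempty and that (ii) holds. It also gives the value of $H(0)$.

By (3), $F_D(-\chi_V)$ consists of the dendrograms of type $y$, so $H(-\mathbf 1)=\mathcal T(V)$. Finally, if $H(\mathbf 1)$ contained a dendrogram, then (A5) would give $H(0)\subseteq H(-\mathbf 1)$, which is false. □

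The objective is obtained by shifting $d$ by a constant until acceptance and rejection tie. This device resembles the certainty equivalent of utility theory (see Gilboa and Schmeidler [1989]).

**Theorem 1.** *Let $F$ satisfy (A1)–(A5). For every $V$ there are linear forms $\ell_T$, $T\in\mathcal T(V)$, such that $F(d)$ is the set of minimizers of $\ell_T(d)$ for every $d$.*

*Proof.* We may assume $|V|\ge2$. For fixed $d$, consider
$$I=\{t: H(d-t\mathbf 1)\text{ contains a dendrogram}\},\qquad J=\{t: *\in H(d-t\mathbf 1)\}.$$
These sets cover $\mathbb R$. Their complements are open, by (A4) applied in the directions $\pm\mathbf 1$. For large $t$ we have $H(d-t\mathbf 1)=H(-\mathbf 1+d/t)\subseteq H(-\mathbf 1)$, so $I\neq\emptyset$. Likewise $J\ne\emptyset$. Since $\mathbb R$ is connected, there is some $t\in I\cap J$.

For $t'>t$, axiom (A5) gives $H(d-t'\mathbf 1)=H(d-t\mathbf 1)\cap H(-\mathbf 1)$, so $t'\notin J$. Thus $I\cap J$ consists of a single number $v(d)=\max J$, and
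$$H\big(d-v(d)\mathbf 1\big)=F(d)\cup\{*\}.$$
The function $v$ is positively homogeneous. Any two sets of this form share $*$, so (A5) applies to every pair $d,d'$:
$$H\big(d+d'-(v(d)+v(d'))\mathbf 1\big)=\big(F(d)\cap F(d')\big)\cup\{*\}.$$
Consequently,
$$v(d+d')\ge v(d)+v(d'),\quad\text{with equality if and only if }F(d)\cap F(d')\ne\emptyset. \tag{5}$$

Fix $T$. For any $d$ and small $\varepsilon>0$ we have $F(u_T-\varepsilon d)=\{T\}$. So the convex cone $\{d:T\in F(d)\}$ spans $\mathbb R^{E(V)}$. By (5), $v$ is additive on this cone, and it therefore agrees there with a linear form $\ell_T$. Applying (5) to $u_T-\varepsilon d$ and $\varepsilon d$ gives
$$\ell_T(u_T)\ge \ell_T(u_T)-\varepsilon\,\ell_T(d)+\varepsilon\, v(d).$$
Hence $\ell_T(d)\ge v(d)$, with equality if and only if $T\in F(d)$. □

## 4 Characterization of the feature consistent methods

It remains to identify the forms $\ell_T$ and to match them across sample sizes.

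Say that $w$ is *admissible up to $n$* if it is defined for $a+b\le n$ and satisfies (2) in that range. Replacing $w$ by $\alpha w+\beta$ with $\alpha>0$ preserves admissibility and does not change $F_w$. We call $w$ *normalized* if $w(1,1)=0$ and $w(1,2)=-1$. Put $\gamma(b)=w(1,b)$. Since $\varphi(b+1)=\varphi(b)+b\gamma(b)$, the sequence $\gamma$ determines $w$.

The following test recovers $\gamma$ from the method. For $b\ge3$, take a set $X$ of size $b-1$, a dendrogram $\tau$ on $X$, an individual $k\in X$ and two further individuals $i,j$. Three dendrograms on $X+i+j$ contain $\tau$. They first merge $X$ with $i$, $X$ with $j$, or $i$ with $j$, and we call them $T_1,T_2,T_3$ in this order. Let $t_b$ be the supremum of the real numbers $t$ such that
$$T_3\in F_{u_\tau}(\chi_{kj}+t\chi_{ij}).$$

**Lemma 6.** *Let $w$ be normalized and admissible up to $n$, and let $F=F_w$ on sets of size at most $n$. For $3\le b\le n-1$,*
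$$1+t_b=\frac{b}{2(b-1)}+\frac{\gamma(b-1)}{2\gamma(b)}. \tag{6}$$
*In particular, $F$ determines $w$.*

*Proof.* For the vector $\chi_{kj}+t\chi_{ij}$, the lengths of $T_1,T_2,T_3$ are
$$(1+t)\gamma(b),\qquad \gamma(b-1)+t\gamma(b),\qquad w(b-1,2).$$
The second exceeds the first, and $\gamma(b)<0$. Hence $1+t_b=w(b-1,2)/\gamma(b)$. Since $\varphi(2)=0$, equation (2) gives $2(b-1)\,w(b-1,2)=b\gamma(b)+(b-1)\gamma(b-1)$, and (6) follows. As $\gamma(2)=-1$ and $\gamma(b-1)\ne0$, equation (6) determines $\gamma(3),\gamma(4),\dots$ successively. □

We can now prove the main result.

**Theorem 2.** *A method $F$ satisfies (A1)–(A5) if and only if $F=F_w$ for an admissible weight $w$. The weight is unique up to $w\mapsto\alpha w+\beta$ with $\alpha>0$.*

*Proof.* Sufficiency is Proposition 1, and uniqueness follows from Lemma 6. For necessity, fix $V$ with $|V|=n\ge3$. Take the forms of Theorem 1 and define vectors $a_T$ by
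$$\langle a_T,d\rangle=\sum_{\sigma}\ell_{\sigma T}(\sigma d),$$
where $\sigma$ runs over the permutations of $V$. By (A1), each summand is minimized exactly on $F(d)$, and so is the sum. Moreover, $\langle a_{\sigma T},\sigma d\rangle=\langle a_T,d\rangle$.

Let $C\in T$, let $i,j\in C$ and $k\notin C$, and put $h=\chi_{ik}-\chi_{jk}$. By Lemma 3, all dendrograms containing $C$ are optimal both for $-\chi_C$ and for $-\chi_C+\varepsilon h$. So they all give the same value to $h$. For the transposition $\sigma$ of $i$ and $j$, this yields
$$\langle a_T,h\rangle=\langle a_{\sigma T},\sigma h\rangle=-\langle a_{\sigma T},h\rangle=-\langle a_T,h\rangle .$$
Thus $\langle a_T,h\rangle=0$. Applying this to both sides of a merge $(A,B)$, we see that $a_T$ is constant on the pairs joining $A$ to $B$.

By (A3) and symmetry, there is a function $\varphi$ with $\varphi(1)=0$ such that
$$\langle a_T,\chi_C\rangle\le\varphi(|C|),\quad\text{with equality if and only if }C\in T. \tag{7}$$
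Write $a=|A|$ and $b=|B|$. Since $\chi_{A,B}=\chi_{A\cup B}-\chi_A-\chi_B$, the constant on the merge $(A,B)$ equals
$$w_n(a,b)=\frac{\varphi(a+b)-\varphi(a)-\varphi(b)}{ab}.$$
Hence $\langle a_T,d\rangle=L_{w_n}(T,d)$.

If $a+b+1\le n$, choose $T$ with merges $(B,\{i\})$ and $(A,B+i)$. Then $A\cup B\notin T$, and (7) reads
$$\varphi(a)+\varphi(b)+ab\,w_n(a,b+1)<\varphi(a+b).$$
This is $w_n(a,b+1)<w_n(a,b)$. So $w_n$ is admissible up to $n$, and we may normalize it.

The weight $w_n$ also describes $F$ on smaller sets. Indeed, let $C\subset V$, and choose $D$ as in the proof of Lemma 2, with $F(D)=\{T[\tau]:\tau\in\mathcal T(C)\}$. For $d\in\mathbb R^{E(C)}$, locality and Lemma 2(i) give $F_D(d)=\{T[\tau]:\tau\in F(d)\}$. On the other hand, $F_D(d)$ consists of the members of $F(D)$ that minimize $L_{w_n}(T[\tau],d)=L_{w_n}(\tau,d)$. Therefore $F(d)=F_{w_n}(d)$.

By Lemma 6, the normalized weights $w_n$ agree on their common domains. Together they define an admissible weight $w$ with $F=F_w$. □

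Minimizers of linear functions always satisfy (A4) and (A5). We therefore obtain the following description of the methods to which additive feature selection applies.

**Corollary 1.** *Let $F$ satisfy (A1)–(A3). The outputs of $F$ are the minimizers of some length that is linear in $d$ if and only if $F=F_w$ for an admissible weight $w$.*

For these methods, the joint choice of a dendrogram and of $p$ features from a set $K$ can be written as
$$\min\Big\{\sum_{k\in S}L_w(T,c^k):\ T\in\mathcal T(V),\ S\subseteq K,\ |S|=p\Big\}. \tag{8}$$

One more axiom selects a single weight.

- **(A6)** If $T\in F(d)$ has merges $(A,B)$ and $(A\cup B,C)$, then $\rho(A,B)\le\min\{\rho(A,C),\rho(B,C)\}$.

Average linkage has this property, whose relation to local search is studied by Jowhari [2024]. The next theorem is an analogue for dendrograms of the characterization of Kemeny's rule by Young and Levenglick [1978].

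**Theorem 3.** *Exactly one method satisfies (A1)–(A6), namely the one that optimizes Dasgupta's objective.*

*Proof.* Let $w(a,b)=-(a+b)$. In the situation of (A6), let $T'$ merge $A$ with $C$ first and otherwise agree with $T$. Then
$$L_w(T,d)-L_w(T',d)=|A||B||C|\,\big(\rho(A,B)-\rho(A,C)\big).$$
The same holds with $A$ and $B$ exchanged, so $F_w$ satisfies (A6).

Conversely, let $F$ satisfy (A1)–(A6), and write $F=F_w$ with $w$ normalized. In the test preceding Lemma 6, the input $u_\tau+\varepsilon(\chi_{kj}+t\chi_{ij})$ has
$$\rho(X,\{i\})=0,\qquad\rho(X,\{j\})>0,\qquad\rho(\{i\},\{j\})=\varepsilon t.$$
Axiom (A6) forces $T_3$ when $t<0$ and excludes it when $t>0$. Hence $t_b=0$, and (6) gives $\gamma(b-1)/\gamma(b)=(b-2)/(b-1)$. Thus $\gamma(b)=1-b$, which corresponds to $w(a,b)=2-(a+b)$. □

**Remark 1.** *We used only that the sets $\mathcal D(V)$ are convex cones, are closed under relabeling and restriction, and contain the vectors (1). The results therefore also hold for squared Euclidean distances and for arbitrary nonnegative dissimilarities.*

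**Remark 2.** *The equality in (A5) cannot be weakened to $F(d+d')\supseteq F(d)\cap F(d')$ in Theorem 2. The method that splits recursively along a cut of largest average dissimilarity satisfies this inclusion and (A1)–(A4). For it, $1+t_b=b/(2(b-1))$, which (6) excludes.*

## 5 Complexity and size of formulations

In this section, $w$ is an arbitrary admissible weight. Its successive values may be very close or very far apart, so our instances must not depend on it. We begin with a weak form of (A6) that always holds.

**Lemma 7.** *If $T\in F_w(d)$ has merges $(A,B)$ and $(A\cup B,C)$, then $\rho(A,B)\le\max\{\rho(A,C),\rho(B,C)\}$.*

*Proof.* Otherwise we may assume that $\alpha=\rho(A,B)-\rho(B,C)>0$ and $\beta=\rho(B,C)-\rho(A,C)\ge0$. Let $T'$ merge $A$ with $C$ first and otherwise agree with $T$. Subtracting the constant $\rho(B,C)$ from $d$ does not affect differences of lengths. With $a,b,c$ the sizes of $A,B,C$, we get
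$$L_w(T,d)-L_w(T',d)=\alpha ab\,[w(a,b)-w(a+c,b)]+\beta ac\,[w(a,c)-w(a+b,c)]>0,$$
a contradiction. □

Let $G$ be a simple graph on a set $W$ of $N$ individuals, and let $x\notin W$. Define $d^G$ on $W+x$ to be 1 on the edges of $G$, 0 on the other pairs of $W$, and $-N$ on the pairs containing $x$. An ordering $b_1,\dots,b_N$ of $W$ defines the *chain* dendrogram with clusters $\{x,b_1,\dots,b_j\}$. Let $e_j$ be the number of edges of $G$ among $b_1,\dots,b_j$.

**Lemma 8.** *The set $F_w(d^G)$ consists of the chains that minimize*
$$\sum_{j=1}^{N-1}\big(\gamma(j)-\gamma(j+1)\big)\,e_j. \tag{9}$$
*All coefficients in (9) are positive.*

*Proof.* A dendrogram that is not such a chain has merges $(A,B)$ and $(A\cup B,C)$ with $x\in C$. Then $\rho(A,B)\ge0$, while $\rho(A,C)$ and $\rho(B,C)$ are at most $(|C|-1-N)/|C|<0$. By Lemma 7, it is not optimal.

The length of a chain is $\sum_{j=1}^N\gamma(j)(e_j-e_{j-1}-N)$, with $e_0=0$. Summation by parts turns this into (9) plus a constant. The coefficients are positive by (2). □

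**Theorem 4.** *For every admissible weight $w$, finding a member of $F_w(d)$ is NP-hard, even when $d$ is given by 0/1 features.*

*Proof.* Deciding whether a cubic graph $\Gamma$ is 3-edge-colorable is NP-complete (Holyer [1981]). Let $\Gamma$ have $N=3q$ edges, and let $G$ be its line graph.

The numbers $s_{ij}=1-d^G_{ij}$ are integers between 0 and $N+1$. By (1), the vector $\sum 2s_{ij}(\mathbf 1-\chi_{ij})$ is the dissimilarity of polynomially many 0/1 features. It equals $2d^G$ plus a constant, so it has the same optimal dendrograms as $d^G$.

For an ordering of the edges of $\Gamma$, let $n_j(r)$ be the number of edges among the first $j$ that meet the vertex $r$. Then
$$e_j=\sum_r\binom{n_j(r)}{2},\qquad\sum_r n_j(r)=2j .$$
Among integer vectors with a given sum, the first expression is smallest exactly when the entries differ by at most one. Call the ordering *balanced at $j$* in that case.

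If $\Gamma$ is 3-edge-colorable, listing the color classes one after another gives an ordering that is balanced at every $j$. By Lemma 8, every optimal ordering is then balanced at every $j$. In particular, $n_q(r)=1$ and $n_{2q}(r)=2$ for all $r$, so its three consecutive blocks of $q$ edges are perfect matchings. If $\Gamma$ is not 3-edge-colorable, no ordering has this property. Any optimal dendrogram therefore decides the instance. □

In particular, problem (8) is NP-hard already for $p=|K|$. Together with Theorem 2, we obtain the following statement about methods that are not assumed to optimize anything.

**Corollary 2.** *Unless P = NP, there is no method satisfying (A1)–(A5) for which an output can be found in polynomial time.*

Finally, we turn to formulations. The models of Labbé et al. [2023] use the polynomial-size description of the spanning tree polytope due to Martin [1991]. The corresponding object here is
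$$Q_n(w)=\operatorname{conv}\{a_T:T\in\mathcal T(V)\},$$
where $|V|=n$ and $a_T$ is the coefficient vector of $L_w(T,\cdot)$.

The *extension complexity* of a polytope is the least number of inequalities in a linear system that projects onto it. It does not increase under taking faces or affine images. Consider the Boolean quadric polytope, the convex hull of the vectors $((s_i)_i,(s_is_j)_{i<j})$ with $s\in\{0,1\}^q$. Fiorini et al. [2015] proved that its extension complexity is exponential, and Kaibel and Weltge [2015] proved the lower bound $1.5^q$.

**Theorem 5.** *For every admissible weight $w$ and every $n\ge3$, the extension complexity of $Q_n(w)$ is at least $1.5^{\lfloor(n-1)/2\rfloor}$.*

*Proof.* The dendrograms that contain a fixed cluster of size $n-1$ define a face that projects onto $Q_{n-1}(w)$. So we may assume $n=2q+1$.

Let $G$ be the perfect matching with edges $\{g_i,h_i\}$, $i=1,\dots,q$. Every ordering has $e_j\ge\max\{0,j-q\}$. Equality holds for all $j$ exactly when the first $q$ positions contain one member of each pair. By Lemma 8, these chains define a face of $Q_n(w)$.

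On this face, maximize
$$\sum_{i=1}^q(q+1-i)\big(a_T(x,g_i)+a_T(x,h_i)\big).$$
The entry $a_T(x,b_j)=\gamma(j)$ is strictly decreasing in $j$. By the rearrangement inequality, the maximizers are the $2^q$ chains in which pair $i$ occupies positions $i$ and $q+i$. They again define a face.

Put $s_i=1$ if $g_i$ is in position $i$, and $s_i=0$ otherwise. The entry of a pair in $W$ is $\gamma$ evaluated at the larger of its two positions. Hence, for $i<j$,
$$\begin{aligned}
a_T(x,g_i)&=\gamma(q+i)+\big(\gamma(i)-\gamma(q+i)\big)s_i,\\
a_T(g_i,g_j)&=\gamma(q+j)+\big(\gamma(q+i)-\gamma(q+j)\big)s_j+\big(\gamma(j)-\gamma(q+i)\big)s_is_j .
\end{aligned}$$
The coefficients of $s_i$ in the first line and of $s_is_j$ in the second are nonzero. So an affine map sends this face onto the Boolean quadric polytope. □

## 6 Conclusions

We studied hierarchical clustering methods that respect agreement between groups of features. Under symmetry, locality, faithfulness and continuity, they are exactly the optimizers of the admissible objectives. The form of these objectives, which had been a modelling choice, thus follows from conditions on the output. None of these methods shares the tractability of the minimum spanning tree: each is NP-hard, and its polytope has no linear formulation of polynomial size.

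The characterization concerns binary dendrograms without heights. It uses that the method is defined for every sample size, and it uses the exact form of (A5) at ties. We do not know whether Corollary 2 remains true when (A5) is replaced by the inclusion of Remark 2 together with uniqueness of the output for almost all inputs. Nor do we know whether it remains true without locality.
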